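# On nowhere differentiable optimal value functions of polynomial control problems

Claude

*Autonomous unpublished manuscript*

Zu jeder Hölder-stetigen Funktion $W$ auf $[0,1]^S$, deren Graph von einem endlichen Automaten erzeugt wird, wird ein Steuerungsproblem mit polynomialen Daten, beschränkten Steuerungen, freiem Endzustand und $S$ isoperimetrischen Nebenbedingungen konstruiert, dessen Optimalwertfunktion auf $[0,1]^S$ gleich $W$ ist. Schon bei einer Nebenbedingung kann der Optimalwert daher auf einem Intervall stetig und nirgends differenzierbar sein.

Для каждой гёльдеровой функции $W$ на $[0,1]^S$, график которой порождается конечным автоматом, строится задача управления с полиномиальными данными, ограниченными управлениями, свободным правым концом и $S$ изопериметрическими ограничениями, функция оптимального значения которой совпадает с $W$ на $[0,1]^S$. Поэтому уже при одном ограничении оптимальное значение может быть непрерывным и нигде не дифференцируемым на отрезке.

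Let $W$ be a Hölder continuous function on $[0,1]^S$ whose graph is generated by a finite automaton. We construct a control problem with polynomial data, bounded controls, free terminal state and $S$ isoperimetric constraints whose optimal value function equals $W$ on $[0,1]^S$. With a single constraint the optimal value can therefore be continuous and nowhere differentiable on an interval. In this example, at almost every parameter of the interval, the lower directional derivatives are $-\infty$, their multiplier bound is $+\infty$, and no optimality condition based on derived cones excludes any multiplier.

## 1. Introduction

GOLLAN [7] estimates the optimal value $V(p)$ of a parameterized control problem in terms of multipliers, without assuming normality. He obtains upper bounds for directional derivatives of $V$ and outer estimates for its generalized subgradient. Where a bound is not attained, he proposes to reduce the multiplier set by higher order conditions, which come from larger derived cones [9, 11]. He sets aside as pathological the case in which the abnormal multipliers fill the whole space. We ask how far these results improve if the data are polynomial and one is content with almost every parameter.

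Two known facts suggest a large improvement. For a $C^\infty$ program with equality constraints on a compact manifold, Sard's theorem implies that $V$ is differentiable almost everywhere on its domain. For control-affine systems with a cost of energy type, $V$ is smooth on an open dense part of the interior of the attainable set, under bracket and compactness assumptions, even if abnormal minimizers occur. This is due to AGRACHEV [1] and to BARILARI and BOAROTTO [2].

In the negative direction, ŁOJASIEWICZ and SUSSMANN [15] found optimal cost functions which are not subanalytic, and BIANCHINI and KAWSKI [4] found variations which cannot be summed. Sard's theorem fails for polynomials on Hilbert space [12, 13]. Recently LERARIO, RIZZI and TIBERIO [14] and WANG and ZELENKO [17] realized Kupka's counterexample by smooth control systems. These constructions are not analytic, and they concern critical values of the endpoint map rather than optimal values.

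We show that for general polynomial problems no improvement of the above kind exists. There is such a problem with one constraint whose optimal value is continuous and nowhere differentiable on $(0,1)$. The pathological case of [7] occurs at each of these parameters, and at almost all of them higher order conditions from derived cones gain nothing. We know of no earlier finite horizon example of this type with analytic data. An interval of critical values would not be sufficient for it, since the second variation of the constraint has to vanish as well (Remark 5.2).

In Chapter 2 we define a family of reference arcs and a penalty which keeps other arcs near them. Chapter 3 contains the main device, a polynomial functional which takes prescribed values on these arcs and is flat there to a prescribed order. Chapter 4 gives the realization theorem, Chapter 5 the consequences for [7], and Chapter 6 two further examples.

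Several ingredients are borrowed. A Cantor set of critical points coded by digits goes back to KUPKA [12], and infinitely many stages in finite time are familiar from FULLER [6]. Clocked and error-correcting simulation of discrete machines by differential equations appears in [5, 8]. Clearing a register by reversing a computation is an idea of BENNETT [3].

We consider the following problems, with $p\in\mathbf R^S$:

$$
(P)_p:\qquad
\begin{aligned}
&V(p)=\inf I^0(a)\quad\text{subject to}\\
&\dot x=f(t,x,u),\quad x(0)=x_0,\quad u(t)\in U=(-R,R)^m,\quad 0\le t\le1,\\
&I^\gamma(a)\le p^\gamma\ \ (1\le\gamma\le G'),\qquad I^\gamma(a)=p^\gamma\ \ (G'<\gamma\le S),
\end{aligned}
$$

where $I^\gamma(a)=\int_0^1L^\gamma(t,x(t))\,dt$. An *arc* $a=(x(\cdot),u(\cdot))$ satisfies the second line, with $u$ piecewise continuous. The problem is *polynomial* if $f$ and all $L^\gamma$ are real polynomials and $f$ is affine in $u$. It is a case of problem (P1) in [7]. The terminal state is free, so $p$ comprises all standard perturbations which have any effect.

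Put $H=y^0L^0+y\cdot f-\sum_{\gamma\ge1}\lambda^\gamma L^\gamma$. A pair $(y^0,\lambda)$ with $y^0\le0$ is a multiplier along $a$ if two conditions hold. First, $\lambda$ satisfies the usual sign and complementarity conditions. Second, $u(t)$ maximizes $H$, where $\dot y=-H_x$ and $y(1)=0$. As in [7] we write

$$
\Pi_1(a)=\{-\lambda\mid(-1,\lambda)\text{ is a multiplier}\},\qquad
\Pi_0(a)=\{-\lambda\mid(0,\lambda)\text{ is a multiplier}\}.
$$

If $a$ is optimal and $\Pi_1(a)\neq\emptyset$, the directional estimate of [7] reads

$$
V_+(p;\bar p):=\liminf_{\varepsilon\downarrow0,\ \tilde p\to\bar p}\frac{V(p+\varepsilon\tilde p)-V(p)}{\varepsilon}\ \le\ s_1(\bar p):=\sup_{\pi\in\Pi_1(a)}\pi\cdot\bar p. \tag{1.1}
$$

The functions to be realized are described as follows. Take a finite directed graph with edge set $E$ and a start vertex $v_0$. Loops and multiple edges are allowed, and every vertex has an outgoing edge. Let $\Sigma$ be the compact space of infinite paths $\sigma=(\sigma_1,\sigma_2,\dots)$, $\sigma_k\in E$, which begin at $v_0$. Given integer *bases* $b_0,\dots,b_S\ge2$ and real *labels* $c^\gamma(j)$, $j\in E$, put

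$$
Y^\gamma(\sigma)=\sum_{k\ge1}c^\gamma(\sigma_k)\,b_\gamma^{-k},\qquad 0\le\gamma\le S. \tag{1.2}
$$

We call $W:[0,1]^S\to\mathbf R$ *automatic* if $\{(W(p),p)\mid p\in[0,1]^S\}=Y(\Sigma)$ for some such data.

## 2. Some reference arcs

Fix a graph and bases. We use a second time variable $\tau\in[0,\infty)$, given by

$$
w:=1-t=2^{-\tau/4}.
$$

A prime denotes $d/d\tau=\frac{\ln2}{4}\,w\,d/dt$. Let

$$
\Theta(\ell)=\frac1{120}\sum_{l=0}^5(-1)^l\binom5l(5\ell-l)_+^5 .
$$

This is the distribution function of the mean of five independent uniform variables on $[0,1]$. It is nondecreasing and of class $C^4$. It vanishes exactly for $\ell\le0$ and equals $1$ exactly for $\ell\ge1$.

We introduce the following functions of $\tau$, called *signals*:

- a complex signal $z$ and real signals $\kappa,g,\mu,d,e$;
- a real signal $d_j$ for each edge $j$ and a real signal $e_v$ for each vertex $v$;
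- for each $\gamma=0,\dots,S$, a complex signal $Z$ and real signals $\rho,\alpha,\beta$.

In the last group we suppress the index $\gamma$ and write $b=b_\gamma$. With $\Lambda=\ln b\big/\int_0^1\Theta(4\sin2\pi\tau)\,d\tau$, the intended relations are

$$
z'=2\pi\mathrm i\,z,\qquad \rho'=-\Lambda\kappa\rho,\qquad \rho Z'=2\pi\mathrm i\,\mu'Z; \tag{2.1}
$$

$$
\begin{gathered}
\kappa=\Theta(4\operatorname{Im}z),\qquad g=\Theta(-4\operatorname{Im}z),\qquad \mu=\Theta(-4\operatorname{Im}z-1),\\
d=\Theta(-2\operatorname{Re}z),\qquad e=\Theta(2\operatorname{Re}z+2),\\
\alpha=\Theta(2\operatorname{Im}Z),\qquad\beta=\Theta(-2\operatorname{Re}Z);
\end{gathered}\tag{2.2}
$$

$$
d_j(d_j-d)=0,\qquad\sum_jd_j=d,\qquad e_v(e_v-e)=0,\qquad\sum_ve_v=e; \tag{2.3}
$$

$$
\kappa e_vd_j=0\ \text{ if $j$ does not start at $v$},\qquad g\,e_vd_j=0\ \text{ if $j$ does not end at $v$}. \tag{2.4}
$$

Each relation $\zeta=\Theta(\ell)$ in (2.2) stands for the following polynomial relations, with six auxiliary real signals $\eta_l$ of its own:

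$$
\eta_l^4=(5\ell-l)^{10}\quad(0\le l\le5),\qquad
\zeta=\frac1{240}\sum_{l=0}^5(-1)^l\binom5l\big((5\ell-l)^5+\eta_l^2\big). \tag{2.5}
$$

Every $\sigma\in\Sigma$ gives a *reference solution*, marked by a star. Put

$$
z^*=\exp(2\pi\mathrm i\tau),\qquad \rho^*=\exp\Big(-\Lambda\int_0^\tau\kappa^*\Big),\qquad Z^*=\exp(2\pi\mathrm i\,\mu^*/\rho^*),
$$

define the signals in (2.2) by those formulas, and take $\eta_l^*=|5\ell^*-l|^{5/2}$. On $[k-1,k]$ let $d_j^*=d^*$ if $j=\sigma_k$, and $d_j^*=0$ otherwise. Let $v_k$ be the end of $\sigma_k$. On $[k-\frac12,k+\frac12]\cap[0,\infty)$, $k\ge0$, let $e_v^*=e^*$ if $v=v_k$, and $e_v^*=0$ otherwise.

These functions are of class $C^2$. They have the following properties for $k=1,2,\dots$

**(R1)** On $[k-1,k-\frac12]$ we have $g^*=\mu^*=0$, and $\rho^*$ decreases from $b^{1-k}$ to $b^{-k}$. On $[k-\frac12,k]$ we have $\kappa^*=0$ and $\rho^*=b^{-k}$.

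**(R2)** $\mu^*=0$ wherever $g^*<1$.

**(R3)** $d^*$ rises from $0$ to $1$ on $[k-\frac34,k-\frac23]$, where $\mu^*=0$. It falls from $1$ to $0$ on $[k-\frac13,k-\frac14]$, where $\mu^*=1$. Elsewhere it equals $0$ or $1$.

**(R4)** At every time at least one of $\alpha^*,\beta^*$ belongs to $\{0,1\}$. Indeed, $0<\beta^*<1$ implies $|\operatorname{Im}Z^*|>\sqrt3/2$.

By (R1), $\mu^*\rho^{*\prime}=0$, and all of (2.1)–(2.5) hold. During $[k-\frac12,k]$ the point $Z^*$ makes $b^k$ turns, waits while $d^*$ falls, and then makes $b^k$ turns backwards.

Fix an integer $\nu\ge3+8\log_2\max_\gamma b_\gamma$. Let $\xi\in\mathbf R^m$ have the component $\rho/w$ for each signal $\rho$, and the component $w^\nu\zeta$ for every other signal $\zeta$. Complex signals are split into real and imaginary parts.

The function $\rho^*$ and its first two $\tau$-derivatives are $O(w^4)$. For the other reference signals these quantities are $O(\max_\gamma b_\gamma^{2\tau})$. Hence $\xi^*$ is of class $C^2$ on the closed interval $0\le t\le1$, and $u_\sigma:=\ddot\xi^*$ satisfies

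$$
|u_\sigma(t)|\le C(1-t)\qquad\text{uniformly in }\sigma. \tag{2.6}
$$

The values $\xi^*(0),\dot\xi^*(0)$ do not depend on $\sigma$. We take them as initial values for the control system

$$
\ddot\xi=u,\qquad u(t)\in(-R,R)^m, \tag{2.7}
$$

with $R>C$ and state $(\xi,\dot\xi)$. Let $a_\sigma$ be the arc with control $u_\sigma$.

Conversely, every arc of (2.7) defines signals by undoing the scaling. Let $P(t,\xi,\dot\xi)$ be the vector of the residuals of all the polynomial relations above, multiplied by $w^{10\nu}$. It is a polynomial. Our penalty is

$$
A(a)=\int_0^1|P(t,\xi,\dot\xi)|^2\,dt .
$$

It is bounded on the set of arcs, and $A(a_\sigma)=0$.

We write $\zeta\prec\delta$ if $|\zeta(\tau)|\le C\,\delta\,w^{-n}$ at all times under consideration. Here $C$ may depend on the whole problem, but not on $\tau$, the arc or the path. **The exponent $n$ may depend only on the bases and, in Chapter 3, on $N$.** It must not depend on the graph.

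If $\delta$ is a number, the relation $\zeta\prec\delta$ is preserved by integration from $0$ to $\tau$. Along every arc, all signals and their first two derivatives are $\prec1$. Moreover $1/\rho^*\prec1$ and

$$
|\rho|+\rho^*\le Cw. \tag{2.8}
$$

For an integer $n_0$, let $\operatorname{dist}(a,\sigma)$ be the supremum over $\tau$, $\gamma$ and $j$ of

$$
w^{n_0}\max\big\{|\rho-\rho^*|,\ |\rho'-\rho^{*\prime}|,\ |g-g^*|,\ |\alpha-\alpha^*|,\ |\beta-\beta^*|,\ |d_j-d_j^*|\big\}.
$$

**Theorem 2.1:** *There is $n_0\ge\nu$, depending only on the bases, such that for every arc $a$ there is a path $\sigma$ with*

$$
\operatorname{dist}(a,\sigma)\le C\,A(a)^{1/12}.
$$

**Proof:** Put $\varepsilon=A(a)^{1/12}$. This quantity is bounded.

*Step 1: The residuals.* Along all arcs $P$ is bounded and Lipschitz in $t$, with uniform constants. So $|P|\ge\frac12\max|P|$ on an interval of length at least $\max|P|/C$. It follows that $\max|P|\le CA^{1/3}$, and every residual is $\prec\varepsilon^4$. Since $\big|\eta^2-|s|^5\big|^2\le|\eta^4-s^{10}|$, relations (2.5) give

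$$
\zeta-\Theta(\ell)\prec\varepsilon^2\qquad\text{for each relation in (2.2)}. \tag{2.9}
$$

*Step 2: The signals which do not depend on the path.* The difference $z-z^*$ starts at $0$ and solves the first equation of (2.1) up to a residual. Hence $z-z^*\prec\varepsilon^4$. As $\Theta$ is Lipschitz, (2.9) shows that $\kappa,g,\mu,d,e$ differ from their reference values by terms $\prec\varepsilon^2$.

For $\varepsilon>0$ apply the inequality

$$
|\zeta'(\tau)|\le\frac2\varepsilon\sup_{[\tau,\tau+\varepsilon]}|\zeta|+\varepsilon\sup_{[\tau,\tau+\varepsilon]}|\zeta''|
$$

to $\zeta=\mu-\mu^*$. It gives $\mu'-\mu^{*\prime}\prec\varepsilon$, which also holds if $\varepsilon=0$.

Next, $(\rho-\rho^*)'+\Lambda\kappa^*(\rho-\rho^*)\prec\varepsilon^2$ and $\Lambda\kappa^*\ge0$. Therefore $\rho-\rho^*$ and its derivative are $\prec\varepsilon^2$.

In the last equation of (2.1) we now replace $\rho,\mu'$ by their reference values and divide by $\rho^*$. This yields

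$$
(Z-Z^*)'-2\pi\mathrm i\,\frac{\mu^{*\prime}}{\rho^*}\,(Z-Z^*)\prec\varepsilon .
$$

The coefficient is purely imaginary, so $Z-Z^*\prec\varepsilon$. By (2.9), also $\alpha-\alpha^*\prec\varepsilon$ and $\beta-\beta^*\prec\varepsilon$.

*Step 3: Choice of the path.* Replace $d,e,\kappa,g$ in (2.3) and (2.4) by their reference values. The new residuals are $\prec\varepsilon^2$. So on $[0,k+1]$ they are bounded by $\Delta_k^2$, where $\Delta_k=C\varepsilon2^{nk}$ with suitable $C$ and $n\ge0$. Call $k\ge0$ *good* if $\Delta_k\le1/(10|E|)$. The good indices form an initial segment, possibly empty or infinite.

Let $k\ge1$ be good. At each time in $[k-1,k]$ we have $|d_j|\le\Delta_k$ or $|d_j-d^*|\le\Delta_k$. The times with $d^*>2\Delta_k$ form an interval. There the alternatives exclude each other, so by continuity one of them holds throughout. Thus for some $\chi_j\in\{0,1\}$,

$$
|d_j-\chi_jd^*|\le3\Delta_k\qquad\text{on }[k-1,k]. \tag{2.10}
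$$

At a time with $d^*=1$, the second relation of (2.3) gives $|\sum_j\chi_j-1|<1$. Hence $\chi_j=1$ for exactly one edge, which we call $\sigma_k$.

There are at most $|E|$ vertices. So for each good $k\ge0$ the same argument selects one vertex $v_k$ on $[k-\frac12,k+\frac12]\cap[0,\infty)$. For $k=0$ it is the start vertex, by the initial condition.

At $\tau=k-\frac23$ we have $d^*=e^*=\kappa^*=1$, and therefore

$$
\kappa^*e_{v_{k-1}}d_{\sigma_k}\ge(1-3\Delta_k)^2>\Delta_k^2 .
$$

By (2.4), $\sigma_k$ starts at $v_{k-1}$. At $\tau=k-\frac13$ we have $d^*=e^*=g^*=1$, and in the same way $\sigma_k$ ends at $v_k$. So the selected edges form a path. If it is finite, we continue it arbitrarily to an element of $\Sigma$.

For good $k$, (2.10) says that $d_j-d_j^*\prec\varepsilon$ on $[k-1,k]$. For all other $k$ we have $1\le C\varepsilon2^{nk}$, and the same estimate follows from $d_j-d_j^*\prec1$. The size of the graph has entered only the constants. ■

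From now on $n_0$ is fixed as in Theorem 2.1.

## 3. Functionals which are flat along the reference arcs

**Theorem 3.1:** *Let $N\ge2$ be an integer. There is $r_0$, depending only on $N$ and the bases, such that the following holds for every integer $r\ge r_0$, every graph and all labels.*

*System (2.7) can be extended by $N(S+1)$ states, which obey polynomial differential equations not containing $u$ and are uniformly bounded along all arcs. There are functionals $J^0,\dots,J^S$, each the integral of a polynomial in $t$ and the states, such that for all arcs $a$ and all paths $\sigma$*

$$
\Big|J^\gamma(a)-\sum_{k\ge1}c^\gamma(\sigma_k)\,b_\gamma^{-rk}\Big|\le C\operatorname{dist}(a,\sigma)^N. \tag{3.1}
$$

**Remark 3.2:** A signal close to $0$ or $1$ can be rounded to high order by a polynomial. The difficulty lies in the weight $b^{-rk}$, because $\rho^r$ approximates it only to first order. We use that $b^k$ is also a number of turns of $Z$, and so does not change under small errors. This count is unbounded and cannot be a state. Its product with a power of $\rho$ can be approximated by one, because the count returns to zero before $\rho^*$ changes.

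**Proof of Theorem 3.1:** We treat each $\gamma$ separately and omit the index.

*Step 1: Definitions.* Let

$$
h(s)=\int_0^s y^N(1-y)^N\,dy\Big/\int_0^1y^N(1-y)^N\,dy,
$$

and write $\hat\zeta=h(\zeta)$ for any signal $\zeta$. Put $D=(4N+2)\nu+2$ and $q_0=0$. The new states are given by

$$
q_l'=\rho^{lD}\hat\alpha\hat\beta'+lD\,\rho^{D-1}\rho'\,\hat g\,q_{l-1},\qquad q_l(0)=0,\qquad1\le l\le N. \tag{3.2}
$$

A polynomial of degree at most $4N+2$ in the signals and their first derivatives equals $w^{2-D}$ times a polynomial in $(t,\xi,\dot\xi)$. Further, $\rho/w$ is a component of $\xi$, and $d\tau=\frac4{\ln2}\,dt/w$. Hence (3.2) is polynomial when written in the time $t$. It is solved by successive integrations, so the $q_l$ are uniformly bounded.

Let $F(s)=\sum_{l=1}^NF_ls^l$ be $s$ times the Taylor polynomial of degree $N-1$ of $s^{-r-1}$ at $s=1$. Then $s^rF(s)-1$ has degree at most $r+N$ and is divisible by $(s-1)^N$. Consequently

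$$
|s^rF(s)-1|\le C|s-1|^N(1+|s|^r),\qquad s\in\mathbf R. \tag{3.3}
$$

Put $r_1=r-N^2D$, assume $r_1\ge D$, and define

$$
Q(\rho,q)=\sum_{l=1}^NF_l\,\rho^{\,r+l-lND}q^l,\qquad
J(a)=-\int_0^\infty Q(\rho,q_N)\sum_{j\in E}c(j)\,\hat d_j'\,d\tau .
$$

The polynomial $Q$ is divisible by $\rho^{r_1}$. So $J$ is the integral over $0\le t\le1$ of a polynomial in $t$ and the states. Note that

$$
Q(\rho,0)=0,\qquad Q(\rho,\rho^{ND}M)=\rho^rF(\rho M). \tag{3.4}
$$

The left side of (3.1) is bounded. We may therefore assume $\varepsilon:=\operatorname{dist}(a,\sigma)\le1$. If $\zeta$ is one of $g,\alpha,\beta,d_j$, the choice of $h$ gives

$$
\hat\zeta-\hat\zeta^*\prec\varepsilon^N\quad\text{and}\quad\hat\zeta'\prec\varepsilon^N\qquad\text{wherever }\zeta^*\in\{0,1\}. \tag{3.5}
$$

*Step 2: Counting the turns.* Let $\varphi(\tau)=\int_0^\tau\hat\alpha\hat\beta'$, and let $\varphi^*$ be the same integral for the reference solution. Both are $\prec1$. Since $\beta(0)=\beta^*(0)$, integration by parts gives

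$$
\varphi-\varphi^*=\hat\alpha(\hat\beta-\hat\beta^*)+\int_0^\tau\Big[(\hat\alpha-\hat\alpha^*)\hat\beta^{*\prime}-\hat\alpha'(\hat\beta-\hat\beta^*)\Big].
$$

Where $\alpha^*\in\{0,1\}$, both terms of the integrand are $\prec\varepsilon^N$ by (3.5). Where $\beta^*\in\{0,1\}$, the first term vanishes and the second is $\prec\varepsilon^N$. By (R4) this covers all times. Hence $\varphi-\varphi^*\prec\varepsilon^N$ wherever $\beta^*=0$.

With $\psi=\mu^*/\rho^*$ we have

$$
\varphi^*=\int_0^{\psi}h\big(\Theta(2\sin2\pi s)\big)\,\frac{d}{ds}h\big(\Theta(-2\cos2\pi s)\big)\,ds .
$$

In each period the differentiated function rises from $0$ to $1$ while the first factor is $1$, and falls back while the first factor is $0$. So if $\psi$ is an integer, then $\varphi^*=\psi$, and also $\beta^*=0$. We conclude that

$$
\varphi-\psi\prec\varepsilon^N\qquad\text{wherever $\psi$ is an integer.} \tag{3.6}
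$$

*Step 3: Storing the count.* We claim that at all times

$$
q_N-\rho^{ND}\varphi\prec\varepsilon^N. \tag{3.7}
$$

Put $T_l=q_l-\rho^{lD}\varphi$. Then $T_0=-\varphi\prec1$ and $T_l(0)=0$. From (3.2),

$$
T_l'=lD\,\rho^{D-1}\rho'\Big[\hat g\,T_{l-1}-\rho^{(l-1)D}(1-\hat g)\varphi\Big].
$$

By (R1) we have $\rho^{*\prime}\hat g^*=0$, and so $\rho'\hat g\prec\varepsilon$.

Moreover $(1-\hat g)\varphi\prec\varepsilon^N$. Where $g^*=1$, this follows from (3.5). Where $g^*<1$, we have $\psi=0$ by (R2), and it follows from (3.6).

Induction now gives $T_l\prec\varepsilon^l$ for $l\le N$, which proves (3.7). No quantity in Steps 2 and 3 depends on $r$.

*Step 4: Evaluation of $J$.* For functions $q,\tilde q\prec1$, inequality (2.8) gives

$$
Q(\rho,q)-Q(\rho,\tilde q)\prec w^{r_1}|q-\tilde q|. \tag{3.8}
$$

The exponent hidden in $\prec$ does not depend on $r$, because $\rho$ is bounded and $Q$ has degree at most $N$ in $q$. We distinguish the three cases in (R3).

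a) Where $d^*$ equals $0$ or $1$, we have $\hat d_j'\prec\varepsilon^N$ and $Q(\rho,q_N)\prec w^{r_1}$. The integrand of $J$ is $\prec w^{r_1}\varepsilon^N$.

b) Where $d^*$ rises, $\psi=0$. Then $q_N\prec\varepsilon^N$ by (3.6) and (3.7). By (3.4) and (3.8), the integrand is again $\prec w^{r_1}\varepsilon^N$.

c) On $[k-\frac13,k-\frac14]$, where $d^*$ falls, $\psi$ equals the integer $M=b^k=1/\rho^*$. By (3.4) and (3.6)–(3.8),

$$
Q(\rho,q_N)-\rho^rF(\rho M)\prec w^{r_1}\varepsilon^N .
$$

Since $\rho M-1\prec\varepsilon$, inequalities (3.3) and (2.8) give

$$
|\rho^rF(\rho M)-M^{-r}|\le C|\rho M-1|^N\big(M^{-r}+|\rho|^r\big)\prec w^r\varepsilon^N .
$$

So $Q(\rho,q_N)$ may be replaced by the constant $b^{-rk}$, with an error $\prec w^{r_1}\varepsilon^N$. The integral of $-\hat d_j'$ over this interval is $\hat d_j(k-\frac13)-\hat d_j(k-\frac14)$. By (3.5) it equals $1$ for $j=\sigma_k$ and $0$ otherwise, up to an error $\prec\varepsilon^N$. This last error is multiplied by $b^{-rk}\le Cw^r$.

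Altogether,

$$
\Big|J(a)-\sum_kc(\sigma_k)b^{-rk}\Big|\le C\varepsilon^N\sum_{k\ge1}2^{-k(r_1-n)/4},
$$

where $n$ depends only on $N$ and the bases. The assertion holds with $r_0=N^2D+\max(D,n+1)$. ■

## 4. Prescribed optimal value functions

**Theorem 4.1:** *Let $W:[0,1]^S\to\mathbf R$ be automatic and Hölder continuous. Let $0\le G'\le S$, and let $W$ be nonincreasing in each of $p^1,\dots,p^{G'}$. Then there is a polynomial problem $(P)_p$ with the following properties for every $p\in[0,1]^S$.*

*(i) $V(p)=W(p)$, and the infimum is attained by a continuous control.*

*(ii) If $p_n\to p$ in $[0,1]^S$, optimal controls for the $p_n$ can be chosen so that a subsequence converges uniformly to an optimal control for $p$.*

*(iii) Along every optimal arc $a$, the first variations of $I^0,\dots,I^S$ vanish. If $G'=0$, then $\Pi_0(a)=\Pi_1(a)=\mathbf R^S$.*

**Remark 4.2:** By (ii), the stability assumption (5.6) of [7] holds throughout the open cube. The rank condition (1.3) of [7] is void here. The proof also applies to measurable controls with values in $[-R,R]^m$, and gives the same $V$ on $[0,1]^S$.

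**Remark 4.3:** The number of states and the degrees are large and depend on $W$. The terminal state is free and the integrands do not contain $u$. Nothing is claimed for problems with prescribed terminal state or with a cost of energy type.

**Proof of Theorem 4.1:**

*Step 1: The problem.* Let $\vartheta\in(0,1]$ be a Hölder exponent of $W$. Choose an integer $N\ge12/\vartheta$, and then $r\ge r_0$ for this $N$ and the bases of $W$.

Replace the graph which generates $W$ by a new one. It has the same vertices, and its edges are the paths $(j_1,\dots,j_r)$ of length $r$, with labels $\sum_{l=1}^rc^\gamma(j_l)\,b_\gamma^{r-l}$. Its infinite paths correspond to those of the old graph, and the series in (3.1) becomes the number $Y^\gamma(\sigma)$ of (1.2).

Since $r_0$ does not depend on the graph, Theorems 2.1 and 3.1 apply to the new graph, with the old bases. They show that $J(a_\sigma)=Y(\sigma)$, and that for every arc $a$ there is $\sigma$ with

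$$
|J(a)-Y(\sigma)|\le C\,A(a)^{N/12}. \tag{4.1}
$$

Extend $W$ to $\mathbf R^S$ by composing it with the nearest point projection onto the cube. This preserves Hölder continuity and monotonicity. We have $Y^0=W(Y^1,\dots,Y^S)$, the penalty $A$ is bounded, and $N\vartheta\ge12$. So (4.1) implies

$$
W\big(J^1(a),\dots,J^S(a)\big)\le J^0(a)+C_1A(a)
$$

with some constant $C_1$. We define

$$
I^0=J^0+(C_1+1)A,\qquad I^\gamma=J^\gamma\quad(1\le\gamma\le S).
$$

Then every arc satisfies

$$
I^0(a)\ge W\big(I^1(a),\dots,I^S(a)\big)+A(a). \tag{4.2}
$$

*Step 2: Proof of (i) and (ii).* By (4.2) and monotonicity, every arc which is admissible for $p$ has $I^0(a)\ge W(p)+A(a)$. There is a path with $Y(\sigma)=(W(p),p)$, and $a_\sigma$ is admissible with cost $W(p)$. This proves (i). It also shows that $A=0$ on every optimal arc.

If two paths have the same first $k$ edges, their controls agree for $\tau\le k$. By (2.6), the map $\sigma\mapsto u_\sigma$ is therefore continuous in the uniform norm. As $Y$ is continuous and $\Sigma$ is compact, (ii) follows.

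*Step 3: Proof of (iii).* Let $a$ be optimal, with control $u$. By Theorem 2.1, $\operatorname{dist}(a,\sigma)=0$ for some $\sigma$. Let $\tilde a$ be any arc, with control $\tilde u$. From (2.7) and $n_0\ge\nu$ we get $\operatorname{dist}(\tilde a,\sigma)\le C\|\tilde u-u\|_{L^1}$. Theorem 3.1 and the identity $P=0$ along $a$ yield

$$
|J(\tilde a)-J(a)|\le C\|\tilde u-u\|_{L^1}^N,\qquad A(\tilde a)\le C\|\tilde u-u\|_{L^1}^2 .
$$

So all first variations vanish.

For any $(y^0,\lambda)$, the first variation of $y^0I^0-\sum\lambda^\gamma I^\gamma$ in the direction $\delta u$ is $\int_0^1H_u\,\delta u\,dt$. Hence $H_u\equiv0$. Since $H$ is affine in $u$, the maximum condition holds. For $G'=0$ there is no further condition on $\lambda$. ■

## 5. Higher order conditions and generalized subgradients

In this chapter $S=1$ and $G'=0$. We call $(k^0,k^1)$ a *derived vector* at $a$ if there are arcs $a(\varepsilon)$, $0\le\varepsilon\le\varepsilon_0$, with $a(0)=a$, such that the functions $I^\gamma(a(\varepsilon))$ are continuous and

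$$
I^\gamma(a(\varepsilon))=I^\gamma(a)+\varepsilon k^\gamma+o(\varepsilon),\qquad\gamma=0,1 .
$$

Every element of a derived cone in the sense of HESTENES [9] has this property, whatever the order of the variations which produce it. A derived cone *excludes* the multiplier $(y^0,\lambda)$ if $y^0k^0-\lambda k^1>0$ for one of its elements. This is how (1.1) is sharpened in [7, Chapter 4].

For $V$ continuous near $p$, the generalized subgradient of [7, 16] is

$$
\partial V(p)=\{\pi\mid\pi\bar p\le V^\uparrow(p;\bar p)\text{ for all }\bar p\},
$$

where

$$
V^\uparrow(p;\bar p)=\lim_{\delta\downarrow0}\ \limsup_{p_1\to p,\ \varepsilon\downarrow0}\ \inf_{|\tilde p-\bar p|\le\delta}\frac{V(p_1+\varepsilon\tilde p)-V(p_1)}{\varepsilon}. \tag{5.1}
$$

**Theorem 5.1:** *Let $b\ge4$ be an even integer and $\vartheta=\ln2/\ln b$. There is a polynomial problem with the single isoperimetric constraint $I^1(a)=p$ whose optimal value is Hölder continuous on $[0,1]$ with exponent $\vartheta$, and which has the following properties.*

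*A) For every $p\in(0,1)$,*

$$
\limsup_{\delta\to0}\frac{|V(p+\delta)-V(p)|}{|\delta|^\vartheta}\ge\frac12 .
$$

*In particular, $V$ is not differentiable at $p$. Optimal arcs exist, and each of them satisfies $\partial V(p)=\Pi_0(a)=\Pi_1(a)=\mathbf R$.*

*B) For almost every $p\in(0,1)$, every optimal arc $a$ and every $\bar p\ne0$,*

$$
V_+(p;\bar p)=-\infty,\qquad s_1(\bar p)=+\infty .
$$

*Every derived vector at $a$ has the form $(k^0,0)$ with $k^0\ge0$. Hence no derived cone excludes any multiplier.*

By A), no valid outer estimate of $\partial V(p)$ is smaller than the whole line, whatever multipliers it uses. By B), the gap in (1.1) is as large as possible almost everywhere, and derived cones cannot reduce it.

**Proof:**

*Step 1: The function.* We use a function of the type introduced by KIESSWETTER [10]. Let $(\omega_0,\dots,\omega_{b-1})=(1,1,-1,1,\dots,-1,1)$, so that $\sum\omega_j=2$. By the contraction principle there is a unique continuous $W$ on $[0,1]$ with $W(0)=0$, $W(1)=1$ and

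$$
W\Big(\frac{j+s}b\Big)=\frac12\big(\omega_0+\dots+\omega_{j-1}+\omega_jW(s)\big),\qquad0\le j<b,\quad0\le s\le1 .
$$

Iteration shows that on each interval $[lb^{-n},(l+1)b^{-n}]\subseteq[0,1]$,

$$
W\big((l+s)b^{-n}\big)=W(lb^{-n})\pm2^{-n}W(s). \tag{5.2}
$$

Each such interval contains intervals of length $b^{-n-1}$ with either sign. By (5.2), $W$ is Hölder continuous with exponent $\vartheta$.

To see that $W$ is automatic, take the vertices $\pm1$, the start vertex $1$, and the bases $b_0=2$, $b_1=b$. For each vertex $v$ and each digit $j$, take an edge from $v$ to $v\omega_j$ with labels $c^0=v(\omega_0+\dots+\omega_{j-1})$ and $c^1=j$. The functional equation gives $Y^0=W(Y^1)$, and $Y^1(\Sigma)=[0,1]$. Theorem 4.1 now provides a problem with $V=W$ on $[0,1]$ and $\Pi_0(a)=\Pi_1(a)=\mathbf R$.

*Step 2: Proof of A).* For every $n$, the point $p$ lies in an interval of length $b^{-n}$ at whose ends the values of $W$ differ by $2^{-n}$. One of these values differs from $W(p)$ by at least $\frac12(b^{-n})^\vartheta$. This gives the first assertion.

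Fix a real number $\pi$. By (5.2), the function $s\mapsto W(s)-\pi s$ is monotone on no interval. A continuous function without a local minimum in some open interval is quasiconcave there, and hence monotone on a subinterval. So the local minimum points of $W(s)-\pi s$ are dense. Taking them as $p_1$ in (5.1) gives $V^\uparrow(p;\bar p)\ge\pi\bar p$ for all $\bar p$. Thus $\pi\in\partial V(p)$.

*Step 3: Proof of B).* At $0,\ 2/b,\ 3/b,\ 1$ the function $W$ takes the values $0,\ 1,\ \frac12,\ 1$. Choose an open interval $X\subset(2/b,3/b)$ on which $\frac58<W<\frac78$. On each side of any $s\in X$, the function $W$ takes a value above $W(s)+\frac18$ and a value below $W(s)-\frac18$.

Almost every $p$ is normal to base $b$, so the fractional part of $b^np$ lies in $X$ for infinitely many $n$. For such $p$, (5.2) gives, both for $\delta\downarrow0$ and for $\delta\uparrow0$,

$$
\limsup\frac{V(p+\delta)-V(p)}{|\delta|}=+\infty,\qquad\liminf\frac{V(p+\delta)-V(p)}{|\delta|}=-\infty. \tag{5.3}
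$$

Hence $V_+(p;\bar p)=-\infty$. From $\Pi_1(a)=\mathbf R$ we get $s_1(\bar p)=+\infty$.

Let $(k^0,k^1)$ be a derived vector, and put $p(\varepsilon)=I^1(a(\varepsilon))$. This function is continuous, and

$$
V(p(\varepsilon))\le V(p)+\varepsilon k^0+o(\varepsilon).
$$

Suppose $k^1\ne0$. Every small $\delta$ with the sign of $k^1$ equals $p(\varepsilon)-p$ for some $\varepsilon\le2\delta/k^1$. Then $V(p+\delta)-V(p)\le C|\delta|$ on that side of $p$, contrary to (5.3).

Suppose $k^0<0$. Then $V(p(\varepsilon))<V(p)$ for all small $\varepsilon>0$. These points $p(\varepsilon)$ differ from $p$, so they cover an interval with end point $p$. Thus $V<V(p)$ immediately on one side of $p$, again contrary to (5.3). ■

**Remark 5.2:** Some flatness as in Chapter 3 is unavoidable. Consider any problem $(P)_p$ with $C^2$ data and one equality constraint. Suppose (5.3) holds at $p$ and an optimal control $u$ stays in a compact subset of $U$. Then the first and second variations of $I^1$ vanish at $u$.

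Indeed, otherwise choose $\delta u$ on which the lowest nonvanishing one of them is not zero. Change its sign, if necessary, so that the first variation of $I^0$ is nonpositive. The controls $u+s\,\delta u$, $s\ge0$, then reach all nearby levels $p+\delta$ on one side at an extra cost of at most $C|\delta|$. This contradicts (5.3).

## 6. Two further examples

The first example concerns an inequality constraint. In that case $V$ is monotone, and its derivative is commonly read as a marginal value, as in [7, Example 6.1].

**Example 6.1:** Let $-W$ be the Cantor function. It is Hölder continuous. To generate $W$, take $b_0=2$, $b_1=3$ and two vertices $v_0,v_1$, with the following edges and labels $(c^0,c^1)$:

- two loops at $v_0$, labelled $(0,0)$ and $(-1,2)$;
- one edge from $v_0$ to $v_1$, labelled $(-1,1)$;
- three loops at $v_1$, labelled $(0,0)$, $(0,1)$ and $(0,2)$.

Theorem 4.1 with $G'=S=1$ gives a polynomial problem with the constraint $I^1(a)\le p$ and $V=W$ on $[0,1]$. There $V$ is continuous and its derivative is $0$ almost everywhere, but $V(1)-V(0)=-1$. Integrating the marginal values recovers none of the gain obtained by relaxing the constraint.

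**Example 6.2:** Let $S$ be arbitrary and $G'=0$. With $W$ from Chapter 5, put $W_1(p)=\sum_{\gamma=1}^SW(p^\gamma)$. This function is generated by the product of $S$ copies of the graph of $W$, with the labels $c^0$ added. It is differentiable at no point of the open cube. The function $W_2\equiv0$ is generated by the same graph with $c^0=0$.

By Theorem 4.1, both are optimal value functions of polynomial problems on $[0,1]^S$. In both problems $\Pi_0(a)=\Pi_1(a)=\mathbf R^S$ along every optimal arc, for every $p$ in the cube. So even when these sets are known for all such parameters, they do not distinguish a constant optimal value from a nowhere differentiable one.
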